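# The Exact Trade-off between Length and Coverage Error of Confidence Sets for Regression Quantiles

Claude

*Autonomous unpublished manuscript*

The error densities at the quantile point are nuisance parameters in inference on regression quantiles. The accuracy with which they can be eliminated is determined, for a bounded, well-conditioned fixed design and independent errors. The error densities may all differ, and are assumed positive and Hölder smooth of order $s$ near the quantile. A confidence interval is constructed that agrees with the usual one to first order and has coverage error $O(n^{-s}(\log n)^{-s-1})$. For a slope in a model with an intercept, no such interval has an error of smaller order. For such a slope and $s>1/2$, the asymptotic minimax length of a confidence set whose coverage is within $n^{-a}$ of the nominal level is found, with its constant, for every $a>0$. It is a step function of $a$, attained by a union of $\lceil a/s\rceil$ intervals. The construction rests on a bootstrap with complex weights.

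## 1. INTRODUCTION

A comparison of the quantiles of several populations, or a confidence statement in $L_1$ regression, involves unknown densities at the quantile point. Babu [1] and Babu and Rao [2] studied estimators of the reciprocals of these densities, to be substituted in the inference procedure. Here we ask how accurate the inference itself can be made, by substitution or by any other method.

Fix $p\in(0,1)$ and let
$$Y_j=x_j'\beta+e_j,\qquad j=1,\dots,n.\tag{1.1}$$
The $x_j\in\mathbb R^d$ are nonrandom, and the $e_j$ are independent with d.f.'s $F_j$ such that $F_j(0)=p$. For given $s>0$ and $L>0$ we assume throughout:

**(A)** $|x_j|\le L$, and $Q=n^{-1}\sum x_jx_j'\ge L^{-1}I$.

**(B)** On $(-1/L,1/L)$ each $F_j$ has a density $f_j\ge1/L$ whose Hölder norm of order $s$ is at most $L$.

With $l=\lceil s\rceil-1$, this norm is the largest of $\sup|f|,\dots,\sup|f^{(l)}|$ and the $(s-l)$-Hölder constant of $f^{(l)}$. Let $\mathcal P_n$ be the set of all such laws for the given design, with $\beta$ arbitrary. Several samples of comparable sizes, with different locations and shapes, form a special case.

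The parameter of interest is $\theta=c'\beta$, where $c\ne0$. For the lower bounds only, we assume that it is a contrast of slopes and that $L$ is not too small:

**(C)** $x_{j1}=1$ for all $j$, $c_1=0$, and $L>1/(p(1-p))$.

Put
$$V=p(1-p)Q,\qquad J=n^{-1}\sum f_j(0)x_jx_j',\qquad \tau^2=c'J^{-1}VJ^{-1}c .$$
Fix $\alpha\in(0,1)$. The regression quantile of Koenker and Bassett [14], with a consistent estimate substituted for $J$, gives an interval with end points
$$\theta+n^{-1}c'J^{-1}\sum x_j\{p-I(e_j\le0)\}\pm z_{\alpha/2}\,\tau n^{-1/2}+o_P(n^{-1/2}).\tag{1.2}$$
We call intervals *standard* if (1.2) holds uniformly over $\mathcal P_n$. For any jointly measurable, possibly randomized, confidence set $C_n$, define the coverage error and the length by
$$\operatorname{err}(C_n)=\sup_{\mathcal P_n}|P(\theta\in C_n)-(1-\alpha)|,\qquad \operatorname{len}(C_n)=\sup_{\mathcal P_n}\frac{\sqrt n\,E|C_n|}{\tau},$$
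where $|C_n|$ is Lebesgue measure. Overcoverage counts as error. Uniform criteria of this kind were used in other problems in [3, 10].

A density of smoothness $s$ can be estimated at a point only at the rate $n^{-s/(2s+1)}$ (Farrell [6]). For one quantile and $s=2$, Hall and Sheather [11] showed that substitution gives coverage error $O(n^{-2/3})$. Portnoy [17] obtained $O(n^{-2/3}\log n)$ for (1.1) under a Cramér-type condition on the design, and noted that higher order differences give nearly $n^{-4/5}$. Goldman and Kaplan [8] obtained $O(n^{-2/3}\log n)$ for differences of quantiles.

With a random design and many derivatives, Horowitz [13] came close to $n^{-1}$, and Whang [23] reached $n^{-2}$ for regions for the whole vector $\beta$. For a single quantile see also [4, 7, 12]. These are bounds for particular procedures. Sign statistics give finite sample regions for the whole vector, but their projections on $\theta$ are conservative [5].

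Our results are expressed through
$$\rho=\rho_n=n^{-s/2}(\log n)^{-(s+1)/2}.\tag{1.3}$$
Roughly, oscillations of the $F_j$ can be corrected for down to the wavelength $(n\log n)^{-1/2}$, and no further. Those that remain displace the quantile by about $\rho$ standard errors.

Under (A)–(C), the smallest coverage error of a standard interval is of exact order $\rho^2$. For $s=2$ this is $n^{-2}(\log n)^{-3}$. It is one case of Theorem 2, which gives the best accuracy of a test with any prescribed nonconstant local power function.

Accuracy beyond $\rho^2$ has to be paid for in length. If (A)–(C) hold and $s>1/2$, Theorem 3 shows that for every $a>0$,
$$\lim_{n\to\infty}\ \inf\{\operatorname{len}(C_n):\operatorname{err}(C_n)\le n^{-a}\}=\ell_{\lceil a/s\rceil}.\tag{1.4}$$
The constants $2z_{\alpha/2}=\ell_1<\ell_2<\cdots$ solve an explicit moment problem, and $\ell_m\sim4(1-\alpha)\sqrt m$. At the 95% level, any coverage error $o(\rho^2)$ raises the minimax length by at least a factor of about $1.4$.

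Below, $C$ denotes constants, $n$ is large, and all bounds are uniform over $\mathcal P_n$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. The *spectrum* of a function is the support of its Fourier transform. We write $\phi$ for the standard normal density, $\nabla$ for the Jacobian matrix, $\mu$ for a multi-index, and $\langle z\rangle=1+|z|$.

## 2. ELIMINATION OF THE NUISANCE PARAMETERS

We construct an estimator whose standardized error has an almost known law. As in Stein [21], a first sample fixes the scale and a second produces an error on that scale. Given an integer $k\ge1$, put
$$\sigma=\min(s,1),\quad \varepsilon=\frac\sigma5,\quad R=n^{\varepsilon/(2d+6)},\quad \Omega=(\tfrac12\log R)^{1/2},\quad N=\Big\lceil\frac{ks+2}{\varepsilon}\Big\rceil,\quad T=\frac{\Omega}{N+1}.$$

Let $\chi:\mathbb R\to[0,1]$ be even and $C^\infty$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $K$ have Fourier transform $\chi(2\lambda)$, and put $\bar K(y)=\int_{-\infty}^yK$. Then $K$ decreases rapidly, $\int K=1$, and all its moments of positive order vanish.

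Let $q$ be a radial probability density on $\mathbb R^d$ with spectrum in the unit ball and $q(z)\asymp\langle z\rangle^{-d-1}$. To obtain one, convolve $\langle z\rangle^{-d-1}$ with the square of a real radial Schwartz function with spectrum in the ball of radius $1/2$, and normalize. Put $q_T(z)=T^dq(Tz)$, and let $g$ be the convolution of $q_T$ with the $N(0,I)$ density. This will be the law of the pivot. It satisfies
$$g(z)\le C\langle z\rangle^{-d-1}\le C'Tq_T(z).\tag{2.1}$$

*First stage.* Select each observation independently with probability $1/\log n$. Let $\tilde\beta$ be a $p$th regression quantile of the selected observations. Following Powell [18], put
$$\tilde J=\frac{\log n}{2n^{3/4}}\sum_{\text{selected}}x_jx_j'\,I(|Y_j-x_j'\tilde\beta|\le n^{-1/4})+n^{-1}I .$$
Define
$$\nu=n-\frac n{\log n},\quad B=\tilde J^{-1}V^{1/2},\quad \beta(u)=\tilde\beta+\frac{Bu}{\sqrt\nu},\quad h=\frac{\max_j|B'x_j|}{T\sqrt\nu},$$
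and let $u_0$ be the solution of $\beta(u_0)=\beta$.

*Second stage.* Until Theorem 1, $j$ runs over the remaining observations, and expectations are conditional on the first stage. Smooth the scores as in [13, 23]:
$$S_j(u)=\nu^{-1/2}V^{-1/2}x_j\Big\{\bar K\Big(\frac{x_j'\beta(u)-Y_j}{h}\Big)-p\Big\},\qquad M_j(u)=ES_j(u).$$
Both functions have spectrum in the ball of radius $T$. Also $|S_j|\le Cn^{-1/2}$ and $|\nabla S_j|\le CTn^{-1/2}$ everywhere. Define the real functions
$$\Delta(u)=(2\pi)^{-d}\int\chi\Big(\frac{|\lambda|}{\Omega}\Big)\prod_j\{1+i\lambda'S_j(u)\}\,\det\Big(\sum_j\frac{\nabla S_j(u)}{1+i\lambda'S_j(u)}\Big)d\lambda,\tag{2.2}$$
$$\hat g(z)=g(z)+\int_{|u|\le R}\{g(z-u)-g(z)\}\Delta(u)\,du.\tag{2.3}$$
Note that $\int\hat g=1$. Draw $U$ from $\hat g$ if $\hat g\ge0$, and from $g$ otherwise. The estimator is $\beta^*=\beta(U)$.

The idea is that $\Delta$ is an almost unbiased estimator of the point mass at $u_0$, so that $E\hat g(z)$ is close to $g(z-u_0)$. The first lemma collects routine estimates and is proved in the Appendix.

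**LEMMA 1.** *There is a first stage event $\mathcal E$, whose complement has negligible probability, on which the following hold.*

*(a) $|\tilde J-J|\le n^{-\varepsilon}$, $|u_0|\le C(\log n)^3$, and the matrices $A_j=\nu^{-1}f_j(0)V^{-1/2}x_jx_j'B$ satisfy $|A_j|\le C/n$ and $\sum A_j=I+O(n^{-\varepsilon})$.*

*(b) $|M_j(u_0)|\le C\rho/n$; $|\partial^\mu M_j(u_0)|\le C/n$ for $|\mu|\le N$; and $|\nabla M_j(u)-A_j|\le Cn^{-1-\varepsilon}$ for $|u|\le R$.*

*(c) Except with negligible conditional probability, $|\sum S_j(u_0)|\le\log n$ and, for all $|u|\le R$,*
$$\sum\nabla S_j(u)=I+O(n^{-\varepsilon}),\quad \sum S_j(u)S_j(u)'=I+O(n^{-\varepsilon}),\quad \sum|\nabla S_j(u)|\le R^2 .$$

*(d) $\sum S_j(u_0)=\nu^{-1/2}V^{-1/2}\sum x_j\{I(e_j\le0)-p\}+o_P(1)$.*

**LEMMA 2.** *Let $\hat u=u_0-\sum S_j(u_0)$. If $\mathcal E$ and the bounds in Lemma 1(c) hold, then for all $z$,*
$$|\hat g(z)-q_T(z-\hat u)|\le R^{-1}q_T(z-\hat u).$$
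*In particular $\hat g>0$.*

*Proof.* Let $|u|\le R$ and $|\lambda|\le2\Omega$. Integrating the gradient gives $\sum S_j(u)=u-\hat u+O(Rn^{-\varepsilon})$. The determinant in (2.2) is $1+O(n^{-\varepsilon}+\Omega R^2n^{-1/2})$. Since $\log(1+iy)=iy+y^2/2+O(|y|^3)$, the product times the determinant equals
$$\exp\{i\lambda'(u-\hat u)+|\lambda|^2/2\}\,\{1+O(\Omega Rn^{-\varepsilon})\}.$$
Here $e^{|\lambda|^2/2}\le R$. Hence $|\Delta(u)-\Gamma_0(u-\hat u)|\le R^3n^{-\varepsilon}$, where
$$\Gamma_0(v)=(2\pi)^{-d}\int\chi(|\lambda|/\Omega)\,e^{i\lambda'v+|\lambda|^2/2}\,d\lambda .$$

Taking Fourier transforms shows that $\int\Gamma_0=1$ and $g*\Gamma_0=q_T$. Therefore
$$\hat g(z)-q_T(z-\hat u)=\int\{g(z-u)-g(z)\}\{\Delta(u)I(|u|\le R)-\Gamma_0(u-\hat u)\}\,du .$$
As $|\hat u|\le R/2$, (2.1) bounds the first factor by $CT(R+|u|)^{d+1}q_T(z-\hat u)$. So the region $|u|\le R$ contributes at most $CTR^{2d+4}n^{-\varepsilon}=CTR^{-2}$ times $q_T(z-\hat u)$.

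Integration by parts gives $|\Gamma_0(v)|\le C_AR\,\Omega^{d+A}|v|^{-A}$ for every positive integer $A$. So the region $|u|>R$ contributes a negligible multiple of $q_T(z-\hat u)$. ∎

**LEMMA 3.** *On $\mathcal E$ there are real numbers $b_\mu=O(\rho^{|\mu|})$ such that*
$$\int\Big|E\hat g(u_0+z)-g(z)-\sum_{1\le|\mu|<k}b_\mu\,\partial^\mu g(z)\Big|\,dz\le C\rho^k .$$

*Proof.* Each $\nabla S_j$ is a scalar multiple of the fixed matrix $V^{-1/2}x_jx_j'B$, which has rank at most one. By the Cauchy–Binet formula, the product times the determinant in (2.2) is
$$\sum_{H}\det\Big(\sum_{j\in H}\nabla S_j\Big)\prod_{j\notin H}(1+i\lambda'S_j),\tag{2.4}$$
where $H$ runs over the sets of $d$ indices. Each term is a product of factors that depend on different observations. So the expectation of (2.4) is the same expression with $M_j$ in place of $S_j$.

Let $w_j=2e^{i\vartheta_j}$, where the $\vartheta_j$ are independent with density $(1+\cos\vartheta)/(2\pi)$ on $(-\pi,\pi)$. Then $Ew_j=1$ and $Ew_j^l=0$ for $l\ge2$. Hence
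$$Ee^{w_jy}=1+y,\qquad Ew_je^{w_jy}=1\qquad(y\in\mathbb C).$$
Put $M_w=\sum w_jM_j$, and let $\Gamma$ be the entire function
$$\Gamma(v)=(2\pi)^{-d}\int\chi(|\lambda|/\Omega)e^{i\lambda'v}d\lambda,\qquad |\Gamma(v)|\le C\Omega^de^{2\Omega|\operatorname{Im}v|}.\tag{2.5}$$
A second use of the Cauchy–Binet formula gives the exact identity
$$E\Delta(u)=E_w\{\Gamma(M_w(u))\det\nabla M_w(u)\}.\tag{2.6}$$

By Hoeffding's inequality, $|\sum(w_j-1)A_j|\le n^{-1/4}$ outside a set of weights of probability $C\exp(-\sqrt n/C)$. For all weights and $|u|\le R$, Lemma 1 gives $|M_w(u)|\le CR$ and $|\nabla M_w(u)|\le C$. The integrand in (2.6) is then at most $\exp(C\Omega R)$, so the exceptional set contributes a negligible amount.

For the other weights put $r(u)=M_w(u)-(u-u_0)$. By Lemma 1(a) and (b), $|r(u_0)|\le C\rho$, the derivatives of $r$ at $u_0$ up to order $N$ are bounded, and $|\nabla r|\le Cn^{-\varepsilon}$ on $|u|\le R$. Together with the spectrum and the global bounds of the $M_j$, these are the hypotheses of Lemma A2.

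Apply that lemma with $G(u)=g(u_0+z-u)$, average over the weights and take real parts. We obtain
$$\int_{|u|\le R}g(u_0+z-u)\,E\Delta(u)\,du=g(z)+\sum_{1\le|\mu|<N}b_\mu\partial^\mu g(z)+\text{remainder},$$
where $b_\mu=O(\rho^{|\mu|})$ and the remainder has $L_1(dz)$ norm $o(\rho^k)$. Integration in $z$ gives $\int_{|u|\le R}E\Delta=1+o(\rho^k)$. The $L_1$ norms of the $\partial^\mu g$ are bounded, so the terms with $|\mu|\ge k$ are $O(\rho^k)$. Now use (2.3). ∎

**THEOREM 1.** *Assume (A) and (B), and let $k\ge1$.*

*(i) $\sqrt n(\beta^*-\beta)=n^{-1/2}J^{-1}\sum_{j=1}^nx_j\{p-I(e_j\le0)\}+o_P(1)$.*

*(ii) On $\mathcal E$, the conditional density of $Z=\sqrt\nu B^{-1}(\beta^*-\beta)$ given the first stage is within $C\rho^k$ in $L_1$ of*
$$g+\sum_{1\le|\mu|<k}b_\mu\partial^\mu g,\qquad b_\mu=O(\rho^{|\mu|}).\tag{2.7}$$

*Proof.* We have $Z=U-u_0$, and $U-\hat u=O_P(1/T)$ by Lemma 2. Lemma 1(a) and (d) give (i), because the selected observations contribute a term of variance $O(1/\log n)$.

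From (2.2), $\int|\hat g|\le n^C$ always. Since $\hat g\ge0$ except with negligible probability, the conditional density of $U$ differs negligibly from $E\hat g$ in $L_1$. Lemma 3 gives (ii). ∎

*Remark.* The expansion (2.7) contains no skewness, lattice or studentization terms. The complex weights cancel the sampling noise, as imaginary normal noise does in Stefanski's [20] unbiased estimation of functions of a normal mean. The $F_j$ need not be equal, because each $M_j$ nearly vanishes at $u_0$, and so does every weighted sum of them.

Let $\tilde\tau=|B'c|$, so that $\tilde\tau/\tau=1+O(n^{-\varepsilon})$ on $\mathcal E$ and $\tilde\tau\le Cn$ always. Let $g_1$ be the one-dimensional marginal of the radial density $g$. Projecting (2.7) on the unit vector $B'c/\tilde\tau$ and averaging over the first stage, we find that $\sqrt\nu(c'\beta^*-\theta)/\tilde\tau$ has density
$$g_1+\sum_{1\le l<k}b_l\,g_1^{(l)}+O_{L_1}(\rho^k),\qquad b_l=O(\rho^l).\tag{2.8}$$
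The function $g_1$ is known and even. Since $T\to\infty$, each $g_1^{(l)}$ tends to $\phi^{(l)}$ uniformly and in $L_1$.

## 3. THE BEST ACCURACY OF A TEST

We now show that a test which holds its level at one value of $\theta$ must nearly hold it under displacements of about $\rho$ standard errors. Analytic continuation of power functions is a method familiar from Linnik [16].

Assume (C). Put
$$v=(1,0,\dots,0)',\quad \gamma=\frac{Q^{-1}c}{(c'Q^{-1}c)^{1/2}},\quad \zeta_j=x_j'\gamma,\quad \delta=\Big(\frac{p(1-p)}n\Big)^{1/2},\quad \tau_0^2=p(1-p)c'Q^{-1}c .$$
The $\zeta_j$ are bounded, $\sum\zeta_j=0$ and $\sum\zeta_j^2=n$. The vector $\beta=\delta(av+u\gamma)$ has $\theta=u\tau_0/\sqrt n$.

On $[-p,1-p]$ let $\xi_0$ be the piecewise linear function equal to $1$ at $0$ and to $0$ at both ends. Put
$$\xi(y)=1-\{1-\xi_0(y)\}\{1-\chi(y\log n)\}.$$
Then $\xi=1$ for $|y|\le1/\log n$, $|\xi^{(l)}|\le C(\log n)^{l-1}$ for $l\ge1$, and $p(1-p)\int\xi'^2\to1$.

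Fix an integer $k\ge0$ and a real number $x$. Let
$$\omega^2=100\{(k+1)s+1\}\log n,\qquad W(t)=\sin(\omega t)\,\chi(t/\log n),\qquad \eta=\kappa\,\delta^s\omega^{-s-1}\asymp\rho,$$
where $\kappa>0$ is a small constant. For $|a|,|u|\le\log n$, let $P_{a,u}$ make the $Y_j$ independent on $[-p,1-p]$ with d.f.'s
$$G_j(y)=p+y-\delta(a+u\zeta_j)\,\xi(y)+\delta\eta\,\zeta_jW(y/\delta-x\zeta_j).\tag{3.1}$$
The densities tend to $1$ uniformly. The derivative of the last term has Hölder norm at most $C\eta\omega^{s+1}\delta^{-s}=C\kappa$. So for small $\kappa$ the densities have Hölder norm at most $3$. Moreover
$$G_j(\delta(a+x\zeta_j))=p+\delta\zeta_j(x-u+\eta\sin\omega a).$$
Consequently,
$$u=x+\eta\sin\omega a\quad\Longrightarrow\quad P_{a,u}\in\mathcal P_n\ \text{ with }\ \beta=\delta(av+x\gamma).\tag{3.2}$$

**LEMMA 4.** *Let $\psi$ be a test such that $|E\psi-\alpha|\le e_*$ under all the laws in (3.2). Then $\Pi(a,u)=E_{a,u}\psi-\alpha$ is a polynomial, and*
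$$|\Pi(a,u)|\le\exp\{2(\operatorname{Im}a)^2+2(\operatorname{Im}u)^2\}\quad\text{if }|\operatorname{Re}a|,|\operatorname{Re}u|\le\log n,\tag{3.3}$$
$$|\partial_u^l\Pi(0,x)|\le C(e_*\rho^{-k}+\rho)\quad\text{for }0\le l\le k.\tag{3.4}$$

*Proof.* The densities are affine in $(a,u)$, so $\Pi$ is a polynomial. For complex $(a,u)$ as in (3.3), $\operatorname{Re}G_j'$ is a probability density that is at least $1/2$. Hence
$$\int|G_j'|\le1+\int(\operatorname{Im}G_j')^2=1+\delta^2(\operatorname{Im}a+\zeta_j\operatorname{Im}u)^2\int\xi'^2 .$$
Multiplying these bounds gives (3.3).

Now let $u$ be real with $|u-x|\le\eta$. Choose $a_0$ with $u=x+\eta\sin\omega a_0$, and put $a_l=a_0+2\pi l/\omega$ for integers $l$. By (3.2), $|\Pi(a_l,u)|\le e_*$ whenever $|a_l|\le\log n$. We claim that
$$|\Pi(0,u)|\le C(e_*+\eta^{k+1}).\tag{3.5}$$

This is clear if some $a_l$ is zero. Otherwise write $\operatorname{sinc}z=(\sin z)/z$, and integrate
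$$\Pi(z,u)\,e^{-z^2}\operatorname{sinc}(\omega z/8)\,\frac{\sin(-\omega a_0/2)}{z\sin(\omega(z-a_0)/2)}$$
around a rectangle containing $0$. Its horizontal sides are at $\operatorname{Im}z=\pm\omega/16$. Its vertical sides lie midway between consecutive $a_l$, with $\frac12\log n\le|\operatorname{Re}z|\le\log n$.

By (3.3), the integrand is at most $C\exp\{-(\operatorname{Re}z)^2-3\omega^2/256\}$ on the horizontal sides. On the vertical sides the sine in the denominator has modulus at least $1$, and the integrand is at most $\exp\{C\omega^2-(\log n)^2/4\}$. By the choice of $\omega$, the integral is $O(\eta^{k+1})$.

The residue at $0$ is $\Pi(0,u)$. The residue at $a_l$ has modulus at most $e_*|\operatorname{sinc}(\omega a_l/8)\operatorname{sinc}(\omega a_l/2)|$, and these sum to at most $Ce_*$. This proves (3.5).

By (3.3) and Cauchy's estimate, $\partial_u^{k+1}\Pi(0,u)$ is bounded near $x$. So the Taylor polynomial of degree $k$ at $x$ also satisfies (3.5) on $|u-x|\le\eta$. All norms on the polynomials of degree at most $k$ are equivalent, whence
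$$\eta^l|\partial_u^l\Pi(0,x)|\le C(e_*+\eta^{k+1}).$$
This gives (3.4). ∎

Consider tests $\psi_n$ of $\theta=0$. Their *level error* is the supremum of $|E\psi_n-\alpha|$ over the laws in $\mathcal P_n$ with $\theta=0$. They have *local power* $\pi$ if $E_{P_n}\psi_n\to\pi(u)$ whenever $P_n\in\mathcal P_n$ and $\sqrt n\,\theta/\tau\to u\in\mathbb R$.

**THEOREM 2.** *Assume (A) and (B). Let $\pi(u)=\int\psi(y)\phi(y-u)\,dy$, where $0\le\psi\le1$, be nonconstant with $\pi(0)=\alpha$. Let $k$ be the order of the zero of the entire function $\pi-\alpha$ at the origin.*

*(a) There are tests with local power $\pi$ and level error $O(\rho^k)$.*

*(b) Under (C), the level errors $e_n^*$ of any tests with local power $\pi$ satisfy $\liminf e_n^*/\rho^k>0$.*

*Proof.* (a) For $0\le l<k$ we have $\int\psi\phi^{(l)}=\alpha I(l=0)$. The $\phi^{(l)}$ are linearly independent, and $g_1^{(l)}\to\phi^{(l)}$ in $L_1$. So we can add to $\psi$ a combination of $k$ fixed bounded functions, with coefficients tending to $0$, to get $\psi^{(n)}$ with
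$$\int\psi^{(n)}g_1^{(l)}=\alpha I(l=0),\qquad0\le l<k .$$
Shrinking $\psi^{(n)}$ towards the constant $\alpha$ by a factor tending to $1$ preserves these equations and brings its values into $[0,1]$.

By (2.8), the test $\psi^{(n)}(\sqrt\nu\,c'\beta^*/\tilde\tau)$ has level error $O(\rho^k)$. If $\sqrt n\,\theta/\tau\to u$, Theorem 1(ii) shows that the law of its argument tends to $N(u,1)$ in total variation. So its local power is $\pi$.

(b) Take $x=a=0$ and fix a real $u$. In (3.1) replace $u\zeta_j$ by $u\zeta_j+\eta\zeta_jW(u\zeta_j)$. The new law belongs to $\mathcal P_n$, with $\beta=\delta u\gamma$ and $\tau/\tau_0\to1$. Its squared Hellinger distance from $P_{0,u}$ is $O(n\delta^2\eta^2)=o(1)$.

Thus $\Pi(0,u)\to\pi(u)-\alpha$ for every real $u$. By (3.3) and Vitali's theorem, $\partial_u^k\Pi(0,0)\to\pi^{(k)}(0)\ne0$. Now apply (3.4). ∎

**COROLLARY.** *Assume (A) and (B). Take $k=2$ in Section 2, and let $z_n$ be the upper $\alpha/2$ point of $g_1$. The interval $c'\beta^*\pm z_n\tilde\tau/\sqrt\nu$ is standard and has coverage error*
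$$O\big(n^{-s}(\log n)^{-s-1}\big).$$
*Under (C), every sequence of standard intervals has coverage error at least a positive multiple of $n^{-s}(\log n)^{-s-1}$ for large $n$.*

*Proof.* The first part follows from Theorem 1(i) and (2.8), because $g_1'$ is odd and $z_n\to z_{\alpha/2}$. A standard interval yields a test with local power $P(|N(u,1)|>z_{\alpha/2})$, for which $k=2$. ∎

## 4. THE MAIN THEOREM

Let $\mathcal A_m$ be the set of measurable $A:\mathbb R\to[0,1]$ such that
$$\int y^lA(y)\phi(y)\,dy=(1-\alpha)\int y^l\phi(y)\,dy,\qquad0\le l\le2m-2.\tag{4.1}$$
Equivalently, $\int A\phi^{(l)}=(1-\alpha)I(l=0)$ for these $l$. Define
$$\ell_m=\min_{A\in\mathcal A_m}\int A(y)\,dy .$$
The minimum exists because $\mathcal A_m$ is weak\* compact in $L_\infty$ and the integral is lower semicontinuous. This is a moment problem of Markov's type (see [15]).

**LEMMA 5.** *The minimum is attained by the indicator of a symmetric union of $m$ bounded intervals with $2m$ distinct end points. Further, $2z_{\alpha/2}=\ell_1<\ell_2<\cdots$, and $\ell_m\sim4(1-\alpha)\sqrt m$.*

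*Proof.* Let $\mathcal H$ be the space of functions $P\phi$, with $P$ a polynomial of degree at most $2m-2$. For $M>0$ put
$$\Theta=\sup_{0\ne f\in\mathcal H}\ \int_{|y|>M}|f|\Big/\int_{|y|\le M}|f| .$$
By the Hahn–Banach theorem there is a function $b$ with $|b|\le\Theta$ and $\int_{|y|>M}f=\int_{|y|\le M}bf$ for all $f\in\mathcal H$. If $\Theta<\alpha$, then $(1-\alpha)(1+b)I(|y|\le M)$ lies in $\mathcal A_m$ and is bounded away from $0$ and $1$ on $[-M,M]$. In that case
$$\ell_m\le2M(1-\alpha)(1+\Theta).\tag{4.2}$$
For fixed $m$, $\Theta\to0$ as $M\to\infty$.

By symmetrization we may restrict the problem to even $A$ and even $l$. The minimum is a convex function of the $m$ prescribed moments. By the preceding paragraph it is finite near the values in (4.1), so it has a subgradient there. Hence there is an even polynomial $P$ of degree at most $2m-2$ such that every even minimizer minimizes $\int A(1-P\phi)$. Such a minimizer equals $I(P\phi>1)$ almost everywhere.

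In the variable $y^2$, the equation $P\phi=1$ equates a polynomial of degree at most $m-1$ to an exponential. By Rolle's theorem it has at most $m$ roots. So $A-(1-\alpha)$ changes sign at most $2m$ times. It changes sign at least $2m$ times, since it is orthogonal with weight $\phi$ to all polynomials of degree less than $2m$. Thus every even minimizer consists of exactly $m$ intervals. In particular $\ell_1=2z_{\alpha/2}$. A minimizer for $m+1$ has $m+1$ intervals and cannot be one for $m$, so $\ell_m<\ell_{m+1}$.

For the asymptotics put $m'=2m-1$ and fix $t\in(0,1)$. The space $\mathcal H$ is spanned by the orthonormal Hermite functions $h_l$, $l<m'$. Their recurrence relations give, for $f\in\mathcal H$,
$$\|y^lf\|_2\le\{2(m'+l)\}^{l/2}\|f\|_2,\qquad \|f'\|_2\le(2m')^{1/2}\|f\|_2 .$$
The second bound gives $\|f\|_\infty\le Cm^{1/4}\|f\|_2$, and hence $\|f\|_2\le Cm^{1/4}\|f\|_1$. Take $M=(1+t)\sqrt{2m'}$ and $l=\lfloor tm'\rfloor$. The Cauchy–Schwarz inequality yields
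$$\int_{|y|>M}|f|\le C\sqrt m\,(1+t)^{-l/2}\|f\|_1 .$$
So $\Theta\to0$, and (4.2) gives $\limsup\ell_m/\sqrt m\le4(1-\alpha)(1+t)$.

Conversely, $\phi(y-u)$ is a constant multiple of
$$\sum_le^{-u^2/4}(u/\sqrt2)^l(l!)^{-1/2}h_l(y).$$
The squared coefficients are Poisson probabilities with mean $u^2/2$, and $\|h_l\|_1\le C\sqrt{l+1}$. Uniformly for $|u|\le(1-t)\sqrt{2m'}$, the $L_1$ distance of $\phi(\cdot-u)$ from $\mathcal H$ therefore tends to $0$. For $A\in\mathcal A_m$ this gives $\int A(y)\phi(y-u)\,dy=1-\alpha+o(1)$. Integrating over these $u$ gives $\liminf\ell_m/\sqrt m\ge4(1-\alpha)(1-t)$. Let $t\to0$. ∎

**THEOREM 3.** *Assume (A) and (B), and let $m\ge1$.*

*(a) There are confidence sets $C_n$, each a union of $m$ intervals, with*
$$\operatorname{err}(C_n)=O(\rho^{2m}),\qquad \operatorname{len}(C_n)\to\ell_m .$$

*(b) Suppose also that (C) holds and $s>1/2$. Then any confidence sets with $\operatorname{err}(C_n)=o(\rho^{2m-2})$ satisfy*
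$$\liminf\operatorname{len}(C_n)\ge\ell_m .$$
*Under these conditions (1.4) holds for every $a>0$.*

*Proof.* (a) For $y_1<\dots<y_{2m}$ let $D(y)=\bigcup_{l=1}^m[y_{2l-1},y_{2l}]$. Consider the $2m$ equations
$$\int_{D(y)}g_1^{(l)}=(1-\alpha)I(l=0),\qquad0\le l<2m.\tag{4.3}$$
With $\phi$ in place of $g_1$, they are solved by the end points in Lemma 5, the last equation by symmetry. The Jacobian there has entries $\pm\phi^{(l)}(y_j)$. It reduces to a Vandermonde matrix and is nonsingular.

The left sides of (4.3) converge uniformly, with their first derivatives, to those for $\phi$. By the inverse function theorem, (4.3) has solutions $y^{(n)}$ tending to those end points. Take $k=2m$ in Section 2 and put
$$C_n=c'\beta^*-\tilde\tau\,\nu^{-1/2}D(y^{(n)}).$$
By (2.8) and (4.3) the coverage error is $O(\rho^{2m})$. Since $E\tilde\tau/\tau\to1$ uniformly, the length tends to $\ell_m$.

(b) Let $P_u$ be the law (3.1) with $a=0$ and with the last term omitted. It belongs to $\mathcal P_n$, with $\theta=u\tau_0/\sqrt n$ and $\tau=\tau_0$. Put
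$$H_n(u,x)=P_u(x\tau_0/\sqrt n\in C_n).$$

Fix $x$, and apply Lemma 4 with $k=2m-2$ to the test that rejects when $x\tau_0/\sqrt n\notin C_n$. The squared Hellinger distance between $P_u$ and $P_{0,u}$ is at most $Cn(\eta\omega)^2\delta\log n$. This tends to $0$ because $s>1/2$. So $H_n(u,x)=1-\alpha-\Pi(0,u)+o(1)$.

By (3.3) and Montel's theorem, every subsequence has a further subsequence along which $1-\alpha-\Pi(0,\cdot)$ converges locally uniformly on $\mathbb C$ to a function $H$. By (3.4), $H(x)=1-\alpha$ and $H^{(l)}(x)=0$ for $1\le l\le2m-2$.

The likelihood ratio $dP_{0,u}/dP_{0,0}$ has the form $\prod(1+uX_j)$. Under $P_{0,0}$ the $X_j$ are independent, centered and $O(n^{-1/2})$, and their variances sum to $n\delta^2\int\xi'^2+o(1)\to1$. So the experiments $\{P_{0,u}\}$ converge to $\{N(u,1)\}$.

When experiments converge to a dominated experiment, any pointwise limit of their power functions is a power function in the limit experiment [22, Theorem 15.1]. Therefore $H(x+t)=\int A(y)\phi(y-t)\,dy$ for some $0\le A\le1$. The conditions on $H$ at $x$ say that $A\in\mathcal A_m$. It follows that, for every $x$ and $M>0$,
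$$\liminf_n\int_{|u-x|\le M}H_n(u,x)\,du\ \ge\ \ell_m(M):=\min_{A\in\mathcal A_m}\int A(y)\int_{-M}^M\phi(y-t)\,dt\,dy .$$
By weak\* compactness and monotone convergence, $\ell_m(M)\uparrow\ell_m$ as $M\to\infty$.

By Fubini's theorem, as in Pratt [19], $\sqrt n\,E_u|C_n|/\tau_0=\int H_n(u,x)\,dx$. Averaging over $|u|\le M'$, where $M'>M$, gives
$$\operatorname{len}(C_n)\ge\frac1{2M'}\int_{|x|\le M'-M}\int_{|u-x|\le M}H_n(u,x)\,du\,dx .$$
By Fatou's lemma the lower limit is at least $(1-M/M')\ell_m(M)$. Let $M'\to\infty$ and then $M\to\infty$.

Finally, if $m=\lceil a/s\rceil$, then $\rho^{2m}=o(n^{-a})$ and $n^{-a}=o(\rho^{2m-2})$. Hence (a) and (b) give (1.4). ∎

*Note 1.* For $m=2$ the optimal set is $y_1\le|y|\le y_2$, where $y_1\phi(y_1)=y_2\phi(y_2)$ and its normal probability is $1-\alpha$. For $\alpha=0.05$ this gives $y_1\approx0.056$, $y_2\approx2.796$ and $\ell_2\approx5.48$, against $\ell_1\approx3.92$. Under the conditions of Theorem 3(b), a coverage error smaller than every power of $n$ forces $\operatorname{len}(C_n)\to\infty$.

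*Note 2.* Consider a hypothesis $D\beta=0$ with $D$ a fixed matrix of full row rank, such as equality of the $p$th quantiles of several populations. Under the hypothesis, $\nu(D\beta^*)'(DBB'D')^{-1}D\beta^*$ is the squared length of a projection of $Z$. Take $k=2$ and compute the critical value from $g$. The first order terms in (2.7) are odd, so the level error is $O(\rho^2)$.

If every row of $D$ satisfies (C), this order is the best possible for tests with the local power of the Wald test. Indeed, the proof of Theorem 2(b) applies with $c'$ a row of $D$. The limiting power there is that of a chi-square test with noncentrality $u^2$, which has $k=2$.

*Note 3.* Some condition such as (C) is needed for the lower bounds. For the quantile of a single population, the randomized sign test is exact.

*Note 4.* The randomization can be removed, at least formally. Let $M$ be a large power of $n$, and split $MY_j$ into its integer part $N_j$ and its fractional part. Except with negligible probability, some $Y_j$ falls in a cell on which (B) applies. Given the $N_j$, the sum of the fractional parts modulo $1$ is then within $CM^{-\sigma}$ of uniform in total variation.

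Use this sum to generate all auxiliary variables, together with independent uniform variables $V_j$, and apply the procedure to $(N_j+V_j)/M$. With exactly uniform $V_j$, each of these has a law within $CM^{-\sigma}$ of one that has the same $\beta$ and $f_j(0)$ and satisfies (B) with $2L$. So all probabilities change by $O(nM^{-\sigma})$.

*Note 5.* The construction does not use $L$. One choice of $\varepsilon$ and $N$ serves for all $s$ in a compact subinterval of $(0,\infty)$. However, $T$ grows very slowly. The theorems describe what is possible asymptotically, and no claim is made for $\beta^*$ in samples of moderate size.

## APPENDIX

*Proof of Lemma 1.* (a) Let $\varrho(y)=y\{p-I(y<0)\}$, and let $\Lambda(t)$ be the sum of $\varrho(e_j-x_j't)-\varrho(e_j)$ over the selected observations. Here we take expectations over both the selection and the data. On the sphere $|t|=t_n=n^{-1/2}(\log n)^3$,
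$$E\Lambda(t)=\frac1{\log n}\sum_{j=1}^n\int_0^{x_j't}\{F_j(y)-p\}\,dy\ge\frac{(\log n)^5}{2L^2}.$$
Each summand of $\Lambda$ is bounded by $Lt_n$, and $\Lambda$ is $nL$-Lipschitz. Hoeffding's inequality on a net of mesh $1/n$ gives $|\Lambda-E\Lambda|\le2(\log n)^4$ on the sphere, except with negligible probability. As $\Lambda$ is convex and $\Lambda(0)=0$, we get $|\tilde\beta-\beta|\le t_n$.

The indicators in $\tilde J$ then lie between $I(|e_j|\le n^{-1/4}\pm Lt_n)$. The two corresponding matrices enclose $\tilde J$. They have means $J+O(n^{-\sigma/4}+n^{1/4}t_n)$ and, except with negligible probability, deviations $O(n^{-1/4}\log^2n)$. Hence $|\tilde J-J|\le n^{-\varepsilon}$.

Likewise, the second stage sums $\nu^{-1}\sum f_j(0)x_jx_j'$ and $\nu^{-1}\sum x_jx_j'$ are within $n^{-\varepsilon}$ of $J$ and $Q$. Let $\mathcal E$ be the event that all these bounds hold. On it, $B$ and $B^{-1}$ are bounded, $h\asymp(n\log n)^{-1/2}$, and (a) follows.

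(b) We have $M_j(u)=\nu^{-1/2}V^{-1/2}x_j\{F_{jh}(y)-p\}$, where $y=\nu^{-1/2}x_j'B(u-u_0)$ and $F_{jh}(y)=\int K(t)F_j(y-ht)\,dt$.

On the whole line, $F_j(y)$ differs from its Taylor polynomial of degree $\lceil s\rceil$ at $0$ by $O(|y|^{s+1})$, and from $p+f_j(0)y$ by $O(|y|^{1+\sigma})$. Since $K$ reproduces polynomials, $F_{jh}(0)-p=O(h^{s+1})$ and
$$\frac{d^l}{dy^l}\{F_{jh}(y)-p-f_j(0)y\}=O\big(h^{-l}(|y|+h)^{1+\sigma}\big).$$
For $|u|\le R$ we have $|y|\le C_1Rn^{-1/2}$. The three bounds follow, because
$$\sqrt n\,h^{s+1}\asymp\rho,\qquad T^{l-1}h^\sigma\to0,\qquad TR^2n^{-\sigma/2}\le n^{-\varepsilon}.$$

(c) Call $j$ *near* if $|e_j|\le2C_1Rn^{-1/2}$. This has probability $O(Rn^{-1/2})$, and there are $O(R\sqrt n)$ near indices except with negligible probability. For the other indices, $\nabla S_j(u)$ and $S_j(u)-S_j^0$ are negligible uniformly in $|u|\le R$, where
$$S_j^0=\nu^{-1/2}V^{-1/2}x_j\{I(e_j\le0)-p\}.$$
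Hence $\sum|\nabla S_j|\le CTR\le R^2$ and $\sum S_jS_j'=\sum S_j^0S_j^{0\prime}+O(Rn^{-1/2})$. Hoeffding's inequality gives $\sum S_j^0S_j^{0\prime}=I+O(n^{-\varepsilon})$ and, with (b), $|\sum S_j(u_0)|\le\log n$.

The sum $\sum\nabla S_j(u)$ has mean $I+O(n^{-\varepsilon})$, summands $O(Tn^{-1/2})$ and variance $O(T^2Rn^{-1/2})$. It is $CT^2\sqrt n$-Lipschitz in $u$. Bernstein's inequality on a net of mesh $1/n$ gives the remaining bound.

(d) The sum $\sum\{S_j(u_0)-S_j^0\}$ has mean $O(\rho)$ and variance $O(Rn^{-1/2})$. ∎

The next lemma is a form of Lagrange's expansion in several variables (see Good [9]). Write $\det(I+tX)=\sum_lt^lD_l(X)$.

**LEMMA A1.** *Let $G$ and $r$ be smooth near $0\in\mathbb R^d$, with values in $\mathbb C$ and $\mathbb C^d$. For $l\ge1$,*
$$\sum_{|\mu|\le l}\frac{(-1)^{|\mu|}}{\mu!}\,\partial^\mu\{G\,r^\mu D_{l-|\mu|}(\nabla r)\}(0)=\sum_{1\le|\mu|\le l}P_{l\mu}\,\partial^\mu G(0).\tag{A.1}$$
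*Here $P_{l\mu}$ is a universal polynomial in the derivatives of $r$ at $0$ of order at most $l$. Each of its monomials has degree at least $|\mu|$ in the components of $r(0)$.*

*Proof.* Both sides are polynomials in finitely many derivatives, so it suffices to treat real $G$ and $r$. For small real $t$, let $y\mapsto v(t,y)$ be the local inverse of $v\mapsto v+tr(v)$. For smooth $\Psi$ supported near $0$,
$$\int G(v)\Psi(v+tr(v))\det(I+t\nabla r(v))\,dv=\int G(v(t,y))\Psi(y)\,dy .$$
Compare the coefficients of $t^l$ and integrate by parts on the left. Since $\Psi$ is arbitrary, the left side of (A.1) is the coefficient of $t^l$ in $G(v(t,0))$.

Now $v=v(t,0)$ satisfies $v=-tr(v)$. By induction, each of its Taylor coefficients is a polynomial in the derivatives of $r$ at $0$ in which every monomial contains a component of $r(0)$. Substituting in the Taylor expansion of $G$ proves the claim. ∎

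**LEMMA A2.** *Let $|u_0|\le R/2$, and let $r:\mathbb R^d\to\mathbb C^d$ have spectrum in the ball of radius $T$. Suppose that $|r|+|\nabla r|$ is at most $CRn^{-\varepsilon}$ for $|u|\le R$ and at most $C(n+|u|)$ everywhere. Suppose also that $|r(u_0)|\le C\rho$ and $|\partial^\mu r(u_0)|\le C$ for $|\mu|\le N$.*

*Then there are numbers $b_\mu=O(\rho^{|\mu|})$ and a function $\Xi\ge0$ with $\int\Xi=o(\rho^k)$ such that, for every bounded $G$ with spectrum in the same ball,*
$$\Big|\int_{|u|\le R}G\,\Gamma(u-u_0+r)\det(I+\nabla r)\,du-G(u_0)-\sum_{1\le|\mu|<N}b_\mu\partial^\mu G(u_0)\Big|\le\int|G|\,\Xi\,du .$$
*The function $\Xi$ does not depend on $r$.*

*Proof.* Let $\Phi(t)$ be the first integral with $tr$ in place of $r$. It is entire in $t$. For $|t|\le n^{\varepsilon/2}$ and $|u|\le R$ we have $|tr|+|t\nabla r|\le1/\Omega$. So (2.5) gives $|\Phi(t)|\le C\Omega^d\int_{|u|\le R}|G|$. By Cauchy's estimate, $\Phi(1)$ differs from the sum of the first $N$ Taylor coefficients by at most
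$$C\Omega^dn^{-\varepsilon N/2}\int_{|u|\le R}|G| .\tag{A.2}$$

The $l$th coefficient is
$$\sum_{|\mu|\le l}\frac1{\mu!}\int_{|u|\le R}\partial^\mu\Gamma(u-u_0)\,G\,r^\mu D_{l-|\mu|}(\nabla r)\,du .$$
On real arguments the derivatives of $\Gamma$ decrease rapidly. Extending these integrals to $\mathbb R^d$ therefore costs at most $\int|G|\,\Xi_1$, where $\int\Xi_1$ is negligible.

For $l<N$, the function $F=G\,r^\mu D_{l-|\mu|}(\nabla r)$ has polynomial growth, and its spectrum lies in the ball of radius $(l+1)T<\Omega$. Hence $\Gamma*F=F$. As $\Gamma$ is even,
$$\int\partial^\mu\Gamma(u-u_0)F(u)\,du=(-1)^{|\mu|}\partial^\mu F(u_0).$$
So the extended coefficient is $G(u_0)$ for $l=0$. For $l\ge1$ it is the left side of (A.1), with the origin moved to $u_0$. Lemma A1 gives the numbers $b_\mu$ and their bounds.

Finally take $\Xi=\Xi_1+C\Omega^dn^{-\varepsilon N/2}I(|u|\le R)$. Since $\varepsilon N\ge ks+2$, its integral is $O(n^{-(ks+1)/2})=o(\rho^k)$. ∎

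## REFERENCES

[1] Babu, G. J. (1986). Efficient estimation of the reciprocal of the density quantile function at a point. *Statist. Probab. Lett.* **4** 133–139.

[2] Babu, G. J., and Rao, C. R. (1990). Estimation of the reciprocal of the density quantile function at a point. *J. Multivariate Anal.* **33** 106–124.

[3] Calonico, S., Cattaneo, M. D., and Farrell, M. H. (2022). Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli* **28** 2998–3022.

[4] Chen, S. X., and Hall, P. (1993). Smoothed empirical likelihood confidence intervals for quantiles. *Ann. Statist.* **21** 1166–1181.

[5] Chernozhukov, V., Hansen, C., and Jansson, M. (2009). Finite sample inference for quantile regression models. *J. Econometrics* **152** 93–103.

[6] Farrell, R. H. (1972). On the best obtainable asymptotic rates of convergence in estimation of a density function at a point. *Ann. Math. Statist.* **43** 170–180.

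[7] Goldman, M., and Kaplan, D. M. (2017). Fractional order statistic approximation for nonparametric conditional quantile inference. *J. Econometrics* **196** 331–346.

[8] Goldman, M., and Kaplan, D. M. (2018). Non-parametric inference on (conditional) quantile differences and interquantile ranges, using L-statistics. *Econom. J.* **21** 136–169.

[9] Good, I. J. (1960). Generalizations to several variables of Lagrange's expansion, with applications to stochastic processes. *Proc. Cambridge Philos. Soc.* **56** 367–380.

[10] Hall, P., and Jing, B.-Y. (1995). Uniform coverage bounds for confidence intervals and Berry–Esseen theorems for Edgeworth expansion. *Ann. Statist.* **23** 363–375.

[11] Hall, P., and Sheather, S. J. (1988). On the distribution of a Studentized quantile. *J. Roy. Statist. Soc. Ser. B* **50** 381–391.

[12] Ho, Y. H. S., and Lee, S. M. S. (2005). Iterated smoothed bootstrap confidence intervals for population quantiles. *Ann. Statist.* **33** 437–462.

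[13] Horowitz, J. L. (1998). Bootstrap methods for median regression models. *Econometrica* **66** 1327–1351.

[14] Koenker, R., and Bassett, G. (1978). Regression quantiles. *Econometrica* **46** 33–50.

[15] Krein, M. G., and Nudel'man, A. A. (1977). *The Markov Moment Problem and Extremal Problems.* Amer. Math. Soc., Providence.

[16] Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters.* Amer. Math. Soc., Providence.

[17] Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes. *Ann. Statist.* **40** 1714–1736.

[18] Powell, J. L. (1991). Estimation of monotonic regression models under quantile restrictions. In *Nonparametric and Semiparametric Methods in Econometrics and Statistics.* Cambridge Univ. Press.

[19] Pratt, J. W. (1961). Length of confidence intervals. *J. Amer. Statist. Assoc.* **56** 549–567.

[20] Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* **18** 4335–4358.

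[21] Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. *Ann. Math. Statist.* **16** 243–258.

[22] van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.

[23] Whang, Y.-J. (2006). Smoothed empirical likelihood methods for quantile regression models. *Econometric Theory* **22** 173–205.
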